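# When Does Competition Outperform Collaboration? A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the competition-collaboration theorem of Ballotta, Como, Shamma, and Schenato, which asserts that the best Friedkin-Johnsen parameter against misbehaving agents lies strictly between zero and one. The theorem cannot be proved verbatim, because each of its two sufficient conditions admits a counterexample. We prove a corrected version by differentiating one vector equation, with no spectral decomposition, Lyapunov equation, or matrix calculus. We obtain that *(i)* the first condition suffices unchanged if the weights are doubly stochastic or no two biases are negatively correlated, and *(ii)* the second needs three repairs, each indispensable, after which the weights need not be symmetric.**

***Index Terms*—Friedkin-Johnsen model, misbehaving agents, resilient consensus.**

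## I. Introduction

Trust is best given in moderation. An agent that believes all its neighbors is at the mercy of a faulty one, while an agent that believes none of them gains nothing from the network. One expects the best policy to lie in between, and this article gives a short account of when it does.

### A. Related Literature

Ballotta, Como, Shamma, and Schenato [1] use the Friedkin-Johnsen (FJ) dynamics [3] to interpolate between full collaboration ($\lambda=0$) and full competition ($\lambda=1$). Their main result [1, Theorem 1] gives two conditions, each meant to ensure that neither extreme is optimal. The conference version [2] treats symmetric weights and i.i.d. observations. Both proofs inspect the slope of the error at the two endpoints, an idea that we keep. We know of no other proof and of no earlier correction.

Our tools are standard. The matrices $G$ and $H$ below are the fundamental matrix and the absorption probabilities of an absorbing Markov chain [4]. Their role in networks with stubborn agents is well known [5], [6]. Differentiating the FJ equilibrium with respect to stubbornness is routine in opinion optimization [7], [8].

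### B. Novel Contribution

Firstly, we simplify the proof. We differentiate the equation satisfied by the steady state of the regular agents alone. This equation is nonsingular even at $\lambda=0$, so both slopes follow by substitution.

Secondly, we correct the statement. The exact slopes reveal that [1, Theorem 1] is false as printed, which we confirm with examples whose *global* minimizer is an endpoint. The corrected theorem covers every instance in which the slopes have the signs asserted in [1]. No result of [1] or [2] is used.

### C. Organization of the Article

Section II recalls the model, and Section III computes the error and states the theorem. Section IV shows why the corrections are needed, Section V compares the proofs, and Section VI concludes. Complete proofs are in the Appendix.

## II. Setup and Problem Formulation

The set of agents $\mathcal V$ is split into a set $\mathcal R$ of $R\ge2$ regular agents and a set $\mathcal M$ of $M\ge1$ misbehaving ones. (The case $R=1$ must be excluded, since a lone regular agent attains zero error by never updating.) Agent $i$ holds an observation $\theta_i$ and a state $x_i(k)$. Regular agents seek the average $\bar\theta\doteq\frac1R\sum_{i\in\mathcal R}\theta_i$.

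**Assumption 1** (Weights). The matrix $W^o$ is irreducible and row stochastic.

We denote its $\mathcal R\times\mathcal R$ block by $A$ and its $\mathcal R\times\mathcal M$ block by $B$. Self-loops are excluded in [1]. Our proof allows them, and our counterexamples have none.

### A. Misbehaving Agents

Misbehaving agents transmit $x_{\mathcal M}(k)=u+n(k)$, where $u\doteq\theta_{\mathcal M}+v$, the vector $v$ is a bias, and $n(k)$ is a noise.

**Assumption 2** (Statistics). The vectors $\theta,v,n(0),n(1),\dots$ have zero mean and are mutually uncorrelated. The covariances of $\theta$, $v$, and $n(k)$ are $\Sigma=[\sigma_{ij}]\succ0$, $V\succeq0$, and $Q\succeq0$.

Orthogonality of $v$ and $n(k)$ is implicit in the error formula of [1].

### B. Performance Metric

Performance is measured by the consensus error
$$e\doteq\lim_{k\to\infty}\mathbb E\,\|x_{\mathcal R}(k)-\bar\theta\mathbf 1\|^2 .$$

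## III. Resilient Average Consensus

### A. The Friedkin-Johnsen Dynamics

Let $\lambda\in[0,1]$, and write $t\doteq1-\lambda$ throughout. Regular agents start from $x_{\mathcal R}(0)=\theta_{\mathcal R}$ and run
$$x_{\mathcal R}(k+1)=\lambda\theta_{\mathcal R}+t\big(Ax_{\mathcal R}(k)+Bx_{\mathcal M}(k)\big).\tag{FJ}$$
The symbol $\lambda^*$ stands for any minimizer of $e(\lambda)$ over $[0,1]$.

### B. Computation of the Consensus Error

Every regular agent has a path to $\mathcal M$ of length at most $R$. Hence all row sums of $A^R$ are below one, and the powers of $A$ decay geometrically. In particular, the matrices
$$G\doteq(I-A)^{-1}=I+A+A^2+\cdots,\qquad H\doteq GB$$
are well defined and entrywise nonnegative. Moreover, the equation
$$\bar x=\lambda\theta_{\mathcal R}+t(A\bar x+Bu)\tag{1}$$
has a unique solution $\bar x(\lambda)$. It is linear in $(\theta_{\mathcal R},u)$, with coefficients that are smooth on all of $[0,1]$.

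Subtracting (1) from (FJ) and iterating gives
$$x_{\mathcal R}(k)-\bar x=(tA)^k(\theta_{\mathcal R}-\bar x)+\sum_{h=0}^{k-1}t^{h+1}A^hB\,n(k-1-h).$$
The first term vanishes as $k\to\infty$. By Assumption 2, $e=e_v+e_n$ with
$$e_v(\lambda)\doteq\mathbb E\|\bar x(\lambda)-\bar\theta\mathbf 1\|^2,\qquad e_n(\lambda)\doteq\sum_{h\ge0}c_h\,t^{2h+2},\tag{2}$$
where the coefficients $c_h\doteq\mathbb E\|A^hB\,n(0)\|^2\ge0$ decay geometrically. Consequently,
$$\nu\doteq-e_n'(0)=\sum_{h\ge0}(2h+2)c_h\ge0,\qquad e_n'(1)=0.\tag{3}$$

### C. The Competition-Collaboration Trade-off

We first recall the original statement. Its matrices $\Gamma_1,\Gamma_2$ are the coefficients in $\bar x'(0)=\Gamma_1\theta_{\mathcal R}+\Gamma_2u$. For $X\in\mathbb R^{R\times M}$, let
$$
\begin{aligned}
D(X)&\doteq\mathbb E\big[(Xu-\bar\theta\mathbf 1)^\top\bar x'(0)\big]\\
&=\operatorname{Tr}\big(-\Sigma_{11}\Gamma_1^\top C_R-\Sigma_{12}\Gamma_2^\top C_R+\Sigma_{12}^\top\Gamma_1^\top X+(\Sigma_{22}+V)\Gamma_2^\top X\big).
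\end{aligned}
$$
Here $C_R\doteq\mathbf 1\mathbf 1^\top/R$, and the block indices $1,2$ refer to $\mathcal R,\mathcal M$. With $C_{RM}\doteq\mathbf 1_R\mathbf 1_M^\top/M$, the claim of [1, Theorem 1] is that $\lambda^*\in(0,1)$ under either of two conditions:

- **C1.** $\Sigma$ is diagonal.
- **C2.** $W^o$ is symmetric and $\nu>D(C_{RM})$.

The corrected statement involves two more numbers:
$$\alpha\doteq\sum_{i\in\mathcal R}\sum_{j\in\mathcal V}W^o_{ij}\,\mathbb E\big[(\theta_i-\bar\theta)(\theta_i-\theta_j)\big],\qquad \beta\doteq\operatorname{Tr}(H^\top GHV).$$

**Theorem 1** (Corrected trade-off). *Under Assumptions 1 and 2, the following hold.*

1. *If $\alpha>0$, then $\lambda^*<1$. This is the case whenever $\Sigma$ is diagonal.*
2. *If $\nu>2D(H)$, then $\lambda^*>0$. This is the case whenever $\Sigma$ is diagonal and $\beta\ge0$.*
3. *One has $\beta\ge0$ if (a) $V$ has nonnegative entries, or (b) $W^o$ is doubly stochastic, or (c) $H=C_{RM}$.*

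*In particular, $\lambda^*\in(0,1)$ under either of two conditions:*

- ***C1′.** $\Sigma$ is diagonal and $\beta\ge0$.*
- ***C2′.** $\alpha>0$ and $\nu>2D(H)$.*

*Sketch of proof:* Differentiating (1) gives $e'(1)=2\alpha$ and $e'(0)=2D(H)-\nu$. For diagonal $\Sigma$, the signs can be read off term by term. The full argument is in Appendix A. ∎

In words, $\alpha>0$ says that a small step toward the neighbors' observations brings the regular agents closer to their target in mean square. By part 3, C1 suffices exactly as printed if there is one misbehaving agent, if the biases are uncorrelated, or if the weights are symmetric. The result of [2] is thus recovered in full.

The theorem also explains the interior optimum that was observed only numerically in [1, Figs. 2 and 6].

**Corollary 1** (Decaying covariances). *Suppose that $\sigma_{ij}=\rho^{\ell(i,j)}$, where $0<\rho<1$ and $\ell$ is a metric on $\mathcal V$. Then $\lambda^*<1$. If also $M=1$, then $\lambda^*\in(0,1)$.*

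*Proof:* See Appendix B. ∎

## IV. The Role of the Hypotheses

The requirement $\alpha>0$ depends only on $W^o$ and $\Sigma$. It cannot be replaced in C2′ by any weaker requirement on these two matrices.

**Proposition 1** (Optimality of full competition). *Fix $W^o,\Sigma,V$ with $\alpha\le0$, and let $Q=qI$. For all large $q$, both $\nu>D(C_{RM})$ and $\nu>2D(H)$ hold, yet the only minimizer is $\lambda^*=1$.*

*Proof:* See Appendix C. ∎

The next result shows that none of our four changes to the original conditions can be omitted.

**Proposition 2** (Counterexamples). *Each of the following occurs under Assumptions 1 and 2, with no self-loops and a unique minimizer.*

1. *(Sign of $\beta$.) C1 holds and $\lambda^*=0$.*
2. *(Sign of $\alpha$.) C2 holds, $\nu>2D(H)$, and $\lambda^*=1$.*
3. *(Factor two.) C2 holds, $\alpha>0$, $H=C_{RM}$, and $\lambda^*=0$.*
4. *($H$ versus $C_{RM}$.) C2 holds, $\alpha>0$, $\nu>2D(C_{RM})$, and $\lambda^*=0$.*

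*Proof:* See Appendix D. ∎

## V. Comparison with Existing Literature

The proof in [1] draws on four appendices. It works with $L=\lambda(I-tW)^{-1}$, where $W=\left[\begin{smallmatrix}A&B\\0&I\end{smallmatrix}\right]$. This inverse does not exist at $\lambda=0$, and the limit of $dL/d\lambda$ is obtained from an eigendecomposition of $W$, or from its Jordan form. The special case in [2] also goes through a diagonalization. In addition, [1] treats the noise by applying the implicit function theorem to a Lyapunov equation, and the slope at $\lambda=1$ by a case analysis of matrix entries. Here, the series (2) and the identity (4) below replace all these steps.

The statements differ because of three slips in [1, Appendix D].

- The upper-right block of $\lim_{\lambda\to0^+}L$ is taken to be $C_{RM}$, whereas it is $H$. The two agree if $M=1$, but not in general.
- The factor $2$ in $e_v'(0)$ is dropped before $e_n'(0)$ is added.
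- The estimate at $\lambda=1$ uses $\sigma_{ii}>\sigma_{ij}$, which does not follow from $\Sigma\succ0$.

## VI. Conclusion and Future Work

The competition-collaboration trade-off follows from one differentiation of the steady-state equation. It always occurs with uncorrelated observations and uncorrelated biases, whereas correlations can make either extreme optimal. Condition C2′ characterizes when $e'(0)<0<e'(1)$. It remains open to describe when the optimum is interior although an endpoint is a local minimizer.

## Appendix

### A. Proof of Theorem 1

Differentiating (1) with respect to $\lambda$ gives
$$(I-tA)\,\bar x'=\theta_{\mathcal R}-A\bar x-Bu,\tag{4}$$
and (2) gives $e'=2\,\mathbb E[(\bar x-\bar\theta\mathbf 1)^\top\bar x']+e_n'$.

*1) Full competition.* At $\lambda=1$ we have $\bar x=\theta_{\mathcal R}$, so (4) reads $\bar x_i'=\sum_jW^o_{ij}(\theta_i-\theta_j)-(Bv)_i$. Since $v$ is uncorrelated with $\theta$ and $e_n'(1)=0$,
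$$e'(1)=2\alpha .$$
Thus $\alpha>0$ excludes $\lambda^*=1$. If $\Sigma$ is diagonal, then for $i\in\mathcal R$ and $j\ne i$,
$$\mathbb E[(\theta_i-\bar\theta)(\theta_i-\theta_j)]=(1-\tfrac1R)\sigma_{ii}+\mathbb E[\bar\theta\theta_j]>0,$$
because $\mathbb E[\bar\theta\theta_j]$ equals $\sigma_{jj}/R$ or $0$. Every row of $W^o$ has a positive off-diagonal entry, so $\alpha>0$.

*2) Full collaboration.* At $\lambda=0$ we have $A\bar x+Bu=\bar x=Hu$, so (4) reads $\bar x'=G(\theta_{\mathcal R}-Hu)$. Therefore
$$e'(0)=2D(H)-\nu,\qquad -D(H)=\mathbb E\big[(Hu-\bar\theta\mathbf 1)^\top G\,(Hu-\theta_{\mathcal R})\big].\tag{5}$$
Thus $\nu>2D(H)$ excludes $\lambda^*=0$. If $\Sigma$ is diagonal, the cross terms in (5) vanish and
$$-D(H)=\frac1R\sum_{i,j\in\mathcal R}G_{ij}\sigma_{jj}+\sum_{m\in\mathcal M}(H^\top GH)_{mm}\sigma_{mm}+\beta .$$
The first sum is positive and the second is nonnegative. Hence $\beta\ge0$ gives $2D(H)<0\le\nu$.

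*3) Sign of $\beta$.* In case (a), all matrices in the definition of $\beta$ are entrywise nonnegative. For the other cases, write $\beta=\mathbb E[y^\top Gy]$ with $y\doteq Hv$. In case (b), the row and column sums of $A$ are at most one, so with $z\doteq Gy$,
$$y^\top Gy=\|z\|^2-z^\top Az\ge\|z\|^2-\tfrac12\sum_{i,j}A_{ij}(z_i^2+z_j^2)\ge0.$$
In case (c), $y$ is a multiple of $\mathbf 1$, and $\mathbf 1^\top G\mathbf 1>0$. ∎

### B. Proof of Corollary 1

The triangle inequality gives $\sigma_{jk}\ge\sigma_{ij}\sigma_{ik}$. Hence, for $j,k\ne i$,
$$\mathbb E[(\theta_i-\theta_k)(\theta_i-\theta_j)]=1-\sigma_{ij}-\sigma_{ik}+\sigma_{jk}\ge(1-\sigma_{ij})(1-\sigma_{ik})>0 .$$
The left side is zero for $k=i$. Averaging over $k\in\mathcal R$ shows that $\mathbb E[(\theta_i-\bar\theta)(\theta_i-\theta_j)]>0$ for all distinct $i,j\in\mathcal V$. In particular, $\alpha>0$.

If $\mathcal M=\{m\}$, then $B=(I-A)\mathbf 1$ and $H=\mathbf 1$, so (5) becomes
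$$-D(H)=\sum_{i,j\in\mathcal R}G_{ij}\Big(V+\mathbb E[(\theta_m-\bar\theta)(\theta_m-\theta_j)]\Big)>0 .$$
Both claims now follow from Theorem 1. ∎

### C. Proof of Proposition 1

The function $e_v$ is smooth, does not depend on $q$, and has $e_v'(1)=2\alpha\le0$. By Taylor's theorem, $e_v(\lambda)\ge e_v(1)-ct^2$ on $[0,1]$ for some constant $c$. Moreover, $c_0=q\operatorname{Tr}(BB^\top)$, and $B\neq0$ by irreducibility. By (2) and (3),
$$e(\lambda)-e(1)\ge(c_0-c)t^2,\qquad\nu\ge2c_0 .$$
Since $c_0\to\infty$ as $q\to\infty$ and $D$ does not depend on $q$, all claims follow. ∎

### D. Proof of Proposition 2

In items 1, 3, and 4, we exhibit a singular $\Sigma\succeq0$ for which
$$e(\lambda)\ge e(0)+\lambda\qquad\text{for all }\lambda\in[0,1].\tag{6}$$
This is enough. Replacing $\Sigma$ with $\Sigma+\varepsilon I\succ0$ adds $\varepsilon f$ to $e$, where $f$ is a fixed smooth function on $[0,1]$. For small $\varepsilon>0$ and all $\lambda>0$, we then have $e(\lambda)-e(0)\ge(1-\varepsilon\max|f'|)\lambda>0$. Diagonality of $\Sigma$ and the strict inequalities on $\alpha$ and $D$ are preserved.

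Below, $\xi$ is a scalar random variable with zero mean and unit variance.

*1) Sign of $\beta$.* Take $R=25$ and $\mathcal M=\{a,b\}$. Agent $1$ puts weight $1$ on $a$. Each of the agents $2,\dots,25$ puts weight $\frac12$ on agent $1$ and $\frac12$ on $b$. The rows of $a$ and $b$ are uniform over $\mathcal R$, so $W^o$ is irreducible.

Let $\Sigma=\operatorname{diag}(I_{25},0)$, $Q=0$, and $v=(2,-3)^\top\xi$, with $\xi$ uncorrelated with $\theta$. Equation (1) gives
$$\bar x_1=\lambda\theta_1+2t\xi,\qquad \bar x_i=\lambda\theta_i+\tfrac{\lambda t}2\theta_1-\tfrac12(1+\lambda-2\lambda^2)\xi\quad(i\ge2).$$
In each $\bar x_i$, one observation has coefficient $\lambda$, and the coefficients of all observations sum to at most $3\lambda/2$. The observations therefore contribute at least $\lambda^2+(1-3\lambda)/25$ to $\mathbb E(\bar x_i-\bar\theta)^2$. Summing over $i$ and using $(1+s)^2\ge1+2s$,
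$$e(\lambda)\ge25\lambda^2+1-3\lambda+4(1-\lambda)^2+6(1+\lambda-2\lambda^2)^2\ge11+\lambda .$$
Since $e(0)=11$, (6) holds.

*2) Sign of $\alpha$.* Take the undirected cycle on $1,2,3,4$ with all weights $\frac12$, and $\mathcal M=\{4\}$. Let $V=0$ and $\Sigma=I+ww^\top$, with $w=(1,-2,1,13)^\top$.

The number $\alpha$ is linear in $\Sigma$. Listing the terms $i=1,2,3$, the identity contributes $\frac56+1+\frac56=\frac83$, and $ww^\top$ contributes $-\frac92+6-\frac92=-3$. Thus $\alpha=-\frac13$, and Proposition 1 applies.

*3) Factor two.* Keep the same cycle, for which $H=C_{RM}=\mathbf 1$. Let $V=0$ and $\theta=(-6,12,-6,1)^\top\xi$. Then $\bar\theta=0$ and $\alpha=75+216+75>0$. The solution of (1) is $\bar x=(\mathbf 1+\lambda z)\xi$, where $(I-tA)z=(-7,11,-7)^\top$, that is,
$$z=\frac{(-3-11\lambda,\;8+14\lambda,\;-3-11\lambda)^\top}{1+2\lambda-\lambda^2}.$$
In particular, $D(C_{RM})=\mathbf 1^\top z(0)=2$. The denominator lies in $[1,1+2\lambda]$, so $z_2\ge7$ and $\mathbf 1^\top z\ge\frac2{1+2\lambda}-8\lambda\ge2-12\lambda$. Hence
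$$e_v(\lambda)=3+2\lambda\mathbf 1^\top z+\lambda^2\|z\|^2\ge3+4\lambda-24\lambda^2+49\lambda^2\ge e_v(0)+4\lambda.\tag{7}$$
Choose the scalar $Q$ so that $\nu=3$. Then C2 holds. By (2), $e_n$ is convex, so $e_n(\lambda)\ge e_n(0)-3\lambda$. Adding this to (7) gives (6).

*4) $H$ versus $C_{RM}$.* Take the undirected cycle on $1,\dots,6$ with all weights $\frac12$, and $\mathcal M=\{4,5,6\}$. Let $V=Q=0$ and $\theta=(-6,12,-6,1,-5,1)^\top\xi$.

The quantities $A$, $Bu$, and $\theta_{\mathcal R}$ are the same as in item 3, and so are $\bar x$ and $\alpha$. Since $e=e_v$, inequality (7) gives (6). However, now $C_{RM}u=-\xi\mathbf 1$, so $D(C_{RM})=-2$. Thus $\nu=0$ exceeds both $D(C_{RM})$ and $2D(C_{RM})$. ∎

## References

[1] L. Ballotta, G. Como, J. S. Shamma, and L. Schenato, "Can competition outperform collaboration? The role of misbehaving agents," *IEEE Trans. Autom. Control*, vol. 69, no. 4, pp. 2308–2323, 2024. Statements and numbering refer to the accepted version, arXiv:2207.01346.

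[2] L. Ballotta, G. Como, J. S. Shamma, and L. Schenato, "Competition-based resilience in distributed quadratic optimization," in *Proc. IEEE Conf. Decis. Control*, 2022, pp. 6454–6459. arXiv:2203.14099.

[3] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, vol. 15, no. 3–4, pp. 193–206, 1990.

[4] J. G. Kemeny and J. L. Snell, *Finite Markov Chains*. Van Nostrand, 1960.

[5] D. Acemoglu, G. Como, F. Fagnani, and A. Ozdaglar, "Opinion fluctuations and disagreement in social networks," *Math. Oper. Res.*, vol. 38, no. 1, pp. 1–27, 2013.

[6] J. Ghaderi and R. Srikant, "Opinion dynamics in social networks: A local interaction game with stubborn agents," arXiv:1208.5076, 2012.

[7] R. Abebe *et al.*, "Opinion dynamics with varying susceptibility to persuasion via non-convex local search," arXiv:2011.02583, 2020.

[8] N. Marumo *et al.*, "A projected gradient method for opinion optimization with limited changes of susceptibility to persuasion," arXiv:2108.09865, 2021.
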